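# Error in the Reconstruction of Nonsparse Images from O(K) Random Samples, for Every Set of K Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonsparse image is often reconstructed by fitting $K$ Fourier components to $m$ randomly positioned samples. Existing guarantees for an arbitrary set of frequencies require $m$ of order $K\log K$. In this paper, the logarithm is removed. The frequencies are arbitrary but fixed in advance, and the sample positions are independent and uniform in the continuous image domain, of any dimension. It is proved that $m\ge CK$ samples, with an absolute constant $C$, give plain least squares a bounded expected noise amplification. The expected squared error of the fitted coefficients equals $K/m$ times the sum of the unreconstructed energy and the noise variance, up to a remainder of order $(K/m)^{3/2}$. This remainder also involves the $\ell_4$-norm of the unreconstructed coefficients. The order $K$ is optimal, and the statement fails if the positions are confined to a pixel grid of arbitrary size.

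## 1. Introduction

Images are only approximately sparse in the Fourier and cosine domains. When $K$ coefficients are estimated from a reduced set of samples, the remaining components disturb the estimate. Brajović et al. [1], following [2], modelled this disturbance as noise. For a small fraction of available pixels, their relation says that the error energy is $K/m$ times the unreconstructed energy, where $m$ is the number of samples. The derivation takes the component positions as correctly detected and, in effect, replaces the Gram matrix of the measurements by its mean. This leaves open how many samples are needed for the relation to describe the actual least squares reconstruction.

The Gram matrix is close to its mean when $m\ge CK\log K$ [3–5]. For this property the logarithm cannot be dropped, since independent samples leave large holes [6]. Linear sample sizes are known for dependent samples designed for the given frequencies [7, 8]. For independent samples they are known under a uniform small-ball condition [9], which fails already for consecutive frequencies. Square random Vandermonde matrices have infinite inverse moments [10]. Recently, infinite expected risk was stated for independent uniform nodes in general [11], on the basis of nearly colliding nodes. A collision of two nodes forces a small singular value only when $m\le K$, and the results below show that the divergence does not persist for $m\ge CK$.

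In this paper, we prove that $CK$ independent samples suffice for every set of $K$ frequencies. The Gram matrix may still have small eigenvalues, but they are too rare to affect the order of the mean error. Detection of the frequencies is not considered.

The main tool is Proposition 5. It extends an inequality of Nazarov [13], for sparse polynomials outside a small set, to random sets that are small only locally. Removing frequencies by differentiation comes from Nazarov's proof of the Turán lemma [12]. The probabilistic part uses Marton's coupling [14], together with a comparison of two sampling densities in the spirit of Talagrand [15].

Section 2 fixes the notation and Section 3 states the results. They are proved in Section 4 and illustrated in Section 5. Two elementary lemmas are left to the Appendix.

## 2. Basic Definitions

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $s\in L^2(\mathbb T^d)$ be an image with Fourier coefficients $\hat s(\xi)$. Fix a set $\Gamma\subset\mathbb Z^d$ of $K$ frequencies. The polynomials with spectrum in $\Gamma$ form the space $V_\Gamma$.

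The positions $x_1,\dots,x_m$ are independent and uniform in $\mathbb T^d$. The measurement $y_i$ is $s(x_i)$ plus independent, centered noise of variance $\sigma^2\ge0$. Put

$$\mathbf A=\big(e^{2\pi i\gamma\cdot x_j}\big)_{j\le m,\ \gamma\in\Gamma},\qquad \mathbf G=\tfrac1m\mathbf A^*\mathbf A,\qquad \mathbf C_R=(\mathbf A^*\mathbf A)^{-1}\mathbf A^*\mathbf y. \tag{1}$$

The vector $\mathbf C_R$ estimates $\mathbf C_K=(\hat s(\gamma))_{\gamma\in\Gamma}$. The unreconstructed components are measured by

$$\mathcal E=\sum_{\xi\notin\Gamma}|\hat s(\xi)|^2,\qquad \mathcal E'=\Big(K\sum_{\xi\notin\Gamma}|\hat s(\xi)|^4\Big)^{1/2}.$$

The letters $c,C$ denote positive absolute constants, which may change from line to line. We use the Turán–Nazarov inequality [12]: if $f$ is a polynomial on $\mathbb T$ with $K$ terms and $B\subset\mathbb T$ has positive measure, then

$$\sum_\xi|\hat f(\xi)|\le (C/|B|)^{K-1}\sup_B|f|. \tag{2}$$

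## 3. Reconstruction Error Energy

**Theorem 1.** *For every $d$, every set $\Gamma$ of $K$ frequencies and every $m\ge CK$, the matrix $\mathbf G$ is almost surely invertible and $\mathbb E\operatorname{tr}\mathbf G^{-1}\le CK$. For every image $s\in L^2(\mathbb T^d)$,*

$$\Big|\,\mathbb E\|\mathbf C_K-\mathbf C_R\|_2^2-\frac Km(\mathcal E+\sigma^2)\Big|\le C\Big(\frac Km\Big)^{3/2}(\mathcal E+\mathcal E'+\sigma^2). \tag{3}$$

No regularization is used and no exceptional event is excluded. The theorem rests on the following estimate.

**Theorem 2.** *For every $d$, every set $\Gamma$ of $K$ frequencies, every $m\ge CK$ and every $\lambda>0$,*

$$\mathbb E\,\#\{\text{eigenvalues of }\mathbf G\text{ below }\lambda K/m\}\le K(C\lambda)^{cm/K}. \tag{4}$$

In particular, with probability at least $1-1/K$, the smallest eigenvalue of $\mathbf G$ is at least $c(K/m)K^{-CK/m}$.

## 4. The Reconstruction Process and the Proof

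An eigenvector with a small eigenvalue is concentrated on the region that the samples fail to control. Sections 4.1 and 4.2 show that few functions are strongly concentrated on a thin set. Section 4.3 shows that the uncontrolled region is thin. The theorems are deduced in Sections 4.4 and 4.5. We take $d=1$ until the end of Section 4.4.

### 4.1. Local Estimates

Write $\|f\|_B$ for the norm in $L^2(B)$, and $\|f\|=\|f\|_{\mathbb T}$. Frequencies may be measured from any real origin, since $|f|$ remains periodic. The operator $\phi(D)$ multiplies the coefficient at $\xi$ by $\phi(\xi)$, and $\Delta_hf=f(\cdot+h)-f$.

An *enlargement with factor $\kappa$* is a measurable map $\mathcal O$ on subsets of $\mathbb T$, modulo null sets, which preserves inclusion, commutes with translations, and satisfies $Z\subset\mathcal OZ$ and $|\mathcal OZ|\le\kappa|Z|$. Factors multiply under composition.

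**Lemma 3.** *For $\ell>0$ and $0<\theta\le1$ there is an enlargement $\mathcal B_{\ell,\theta}$ with factor $1+\theta$ and the following property. If $f$ has spectrum in $[-N,N]$ and $f^*(x)=\sup_{z\in\mathbb C,\,|z|\le\ell}|f(x+z)|$, then*

$$\|f^*\|_{(\mathcal B_{\ell,\theta}Z)^c}\le e^{C(1+N\ell/\theta)}\|f\|_{Z^c}.$$

*Proof.* Assume $|Z|<1$. At a nonreal point $\zeta$, $\log|f|$ is at most its Poisson integral plus $2\pi N|\operatorname{Im}\zeta|$. Average this over the disc of radius $\ell$ about $x+z$. By subharmonicity,

$$\log|f(x+z)|\le\int_{\mathbb R}\log|f(x+y)|P_z(y)\,dy+4\pi N\ell,\qquad |z|\le\ell. \tag{5}$$

Here $P_z$ is a probability density, $P_z\le CP_0$, and $P_0(y)\asymp\ell/(\ell^2+y^2)$.

Let $X_j$ be the random walk on $\mathbb T$ with steps $P_0$, and let $\tau$ be the first $j\ge1$ with $X_j\notin Z$. Apply (5) once, and then repeatedly with $z=0$ until the walk is outside $Z$. Jensen's inequality and $P_z\le CP_0$ give

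$$f^*(x)^2\le C\exp(CN\ell\,\mathbb E_x\tau)\,\mathbb E_x|f(X_\tau)|^2 .$$

The first-return chain preserves Lebesgue measure on $Z^c$, and Kac's formula gives $\int_{Z^c}(\mathbb E_x\tau-1)\,dx=|Z|$. Take $\mathcal B_{\ell,\theta}Z=Z\cup\{x:\mathbb E_x\tau-1>1/\theta\}$ and integrate over its complement. ∎

By Cauchy's estimates, for $p(\xi)=\sum_{i\le k}b_i(\xi/N)^i$ with $k\ge1$,

$$\|p(D)f\|_{(\mathcal B_{k/N,\theta}Z)^c}\le e^{Ck/\theta}\sum_i|b_i|\,\|f\|_{Z^c}. \tag{6}$$

The next lemma separates the outer frequencies from the inner ones, however large the inner part is.

**Lemma 4.** *Let $\|f\|_{Z^c}\le1$ and $f=f^-+f^+$, where $f^-$ is the part with $|\xi|\le N'$. Let $\|f^+\|\le e^H$ for an integer $H\ge1$.*

*(a) Suppose that $f$ has spectrum in $[-N,N]$ and $N'=\theta^2N$ with $\theta\le c$. Put $\chi(\xi)=\big(1-\operatorname{sinc}^2(\xi/(\theta N))\big)^H$, where $\operatorname{sinc}y=(\sin y)/y$. Then $\chi\ge e^{-\theta H}$ for $|\xi|\ge N/8$, and*

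$$\|\chi(D)f^+\|_{(\mathcal OZ)^c}\le e^{C(1+\theta H)}$$

*for an enlargement with factor $C\theta^{-2}$ that depends only on $N,\theta,H$.*

*(b) If $\mu\ge1$ is an integer and $0<h\le ce^{-H/\mu}/N'$, then $\|\Delta_h^\mu f^+\|_{(\mathcal OZ)^c}\le2^{\mu+1}$ for an enlargement with factor $\mu+2$ that depends only on $N',\mu,h$.*

*Proof.* We have $\|f^-\|_{Z^c}\le2e^H$. For $\ell=k/N'$, Lemma 3 and Cauchy's estimates give

$$\Big\|\sup_{|y|\le\ell/2}|(f^-)^{(k)}(\cdot+y)|\Big\|_{(\mathcal B_{\ell,1}Z)^c}\le(CN')^ke^H. \tag{7}$$

For (b), take $k=\mu$ and $\mathcal OZ=\mathcal B_{\ell,1}Z\cup\bigcup_{i=1}^\mu(Z-ih)$. Outside this set, $\Delta_h^\mu f$ has norm at most $2^\mu$, and $\Delta_h^\mu f^-$ has norm at most $(ChN')^\mu e^H\le1$.

For (a), the lower bound follows from $\operatorname{sinc}^2y\le y^{-2}$. The operator $\chi(D)$ is an average of products of $H$ second differences with steps at most $1/(\theta N)$. By (7) with $k=2H$, the norm of $\chi(D)f^-$ outside $\mathcal B_{2H/N',1}Z$ is at most $(C\theta)^{2H}e^H\le1$.

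It remains to treat $\chi(D)f$. Let $\ell=\theta H/N$ and $Z_1=\mathcal B_{\ell,1}Z$. Let $Z_2$ be the set of $x$ for which $Z_1$ fills more than half of $[x-\ell,x+\ell]$. Averaging $f^{*2}$ over the rest of this interval gives

$$\|f\|_{Z_2^c}^2\le2\|f^*\|_{Z_1^c}^2\le e^{C(1+\theta H)}.$$

Since $0\le\chi\le1$, this bounds $\chi(D)(f1_{Z_2^c})$. The function $\chi(D)(f1_{Z_2})$ is supported within distance $\theta^{-2}\ell$ of $Z_2$. At such points, $Z_1$ has density greater than $\theta^2/4$ in the centered interval of radius $2\theta^{-2}\ell$. The set defined by this density condition has measure at most $8\theta^{-2}|Z|$. Its union with $\mathcal B_{2H/N',1}Z$ is the required enlargement. ∎

### 4.2. Polynomials Concentrated on a Thin Set

For a finite $J\subset\mathbb Z$, let $T_J(Z)$ be the operator on $V_J$ with quadratic form $\|g\|_Z^2$. Let $\mathfrak d(J,Z)$ be the number of its eigenvalues above $1/4$. A function $g\in V_J$ *passes the test $(J,Z)$* if it is orthogonal to the corresponding eigenvectors. In that case

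$$\|g\|\le2\|g\|_{Z^c}. \tag{8}$$

Put $c_0=1/32$. A random set $Z$ is *$(w,\delta)$-thin* if

$$\mathbb E\,\mathfrak d(J,\mathcal OZ)\le\kappa^2\delta$$

for every enlargement $\mathcal O$ with factor $\kappa$ and every $J$ with $\kappa w|J|\le c_0$. Then $\mathcal OZ$ is $(\kappa w,\kappa^2\delta)$-thin.

**Proposition 5.** *There are absolute constants $A,A'$ with the following property. Let $Z$ be $(w,\delta)$-thin with $w\le c_0$, let $n=w|\Gamma|$, and let $r\ge1$ be an integer. Then there is a subspace $\mathcal W\subset V_\Gamma$, depending on $Z$, such that*

$$\|f\|\le e^{An+1}\|f\|_{Z^c}\quad(f\in\mathcal W),\qquad \mathbb E\operatorname{codim}\mathcal W\le e^{A'\log^2(2+n)}\big(r\delta+|\Gamma|e^{-r/8}\big).$$

A deterministic set is $(|Z|,0)$-thin, and this case corresponds to the inequality in [13]. In our application $w$ can be far smaller than $|Z|$.

*Proof.* We will choose absolute parameters $\theta_0,Q,\theta,\mu,\varepsilon,A$, in this order. The numbers $\theta_0,\theta$ are small powers of two, $\varepsilon$ is small, and $Q,\mu,A$ are large integers. Constants $C$ do not depend on parameters not yet chosen. Put $\Lambda(\theta)=2\log_2(1/\theta)$.

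If $n\le c_0$, use the test $(\Gamma,Z)$.

If $w>\varepsilon$, then $|\Gamma|\le n/\varepsilon$, and $\mathbb P(|Z|>1/4)=\mathbb E\,\mathfrak d(\{0\},Z)\le\delta$. When $|Z|\le1/4$, we have $|f|\le2\|f\|_{Z^c}$ on a set of measure at least $1/2$, so (2) allows $\mathcal W=V_\Gamma$. Otherwise take $\mathcal W=\{0\}$.

Now let $n>c_0$ and $w\le\varepsilon$, and assume the proposition for sizes at most $n/2$. Put $t=An+1$ and suppose that

$$\|f\|=e^t,\qquad\|f\|_{Z^c}\le1 .$$

We derive a contradiction, *imposing* linear conditions on $f$ along the way. Part 7 shows that they all belong to a short list independent of $f$. That list defines $\mathcal W$.

**1. Shells.** Divide $\Gamma$ into consecutive groups of $\lfloor\varepsilon/w\rfloor$ frequencies, the last possibly smaller. Place a half-integer *anchor* just after each group. There are $a\le3n/\varepsilon$ anchors, and an interval without anchors contains at most $\varepsilon/w$ frequencies. All remaining tests involve at most four such intervals and an enlargement with factor at most $C(\theta^{-2}+\mu)$. We choose $\varepsilon$ so that thinness applies to them.

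By Lemma A.1, $\Gamma$ is covered by at most $C_\theta a$ annuli whose $2^{\Lambda(\theta)+3}$-fold extensions contain no anchors. Fix one of them, $\mathcal R$. We will show that the part of $f$ with spectrum in $\mathcal R$ has norm at most $e^{t/2}$. This gives $e^t\le C_\theta ae^{t/2}$, which is false for large $A$.

Measure frequencies from the center of $\mathcal R$, which is not an integer. Put $N_j=2^{-j}N_0$, with $N_0$ larger than all frequencies and anchors in modulus. *Shell $j$* is $\{N_{j+1}<|\xi|\le N_j\}$. Let $f_j$ be the part of $f$ in this shell, and put $f_{[i,j)}=\sum_{i\le l<j}f_l$. Choose a last shell beyond which there are no frequencies. *Mark* shell $0$, the last shell, and all shells between them that contain anchors.

**2. Moves.** The shells are processed in increasing order. A *step* at $j$ processes shell $j$. A *jump* at $j$ processes shells $j,\dots,j'-1$. For a move at $j$, define

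$$k_j=C\big(1+\#\{\text{anchors in shells }j-2,\dots,j+\Lambda(\theta)-3\}\big),\qquad \beta_j=\sum_{\text{moves }i\le j}2^{i-j}k_i .$$

We maintain two nondecreasing sequences $u_j,v_j$, starting at zero, and put $z_j=u_j+v_j$. For $\vartheta\in\{\theta_0,\theta\}$ write

$$H_j(\vartheta)=\log_+\big(e^{-z_j}\|f_{[j-2,\,j-2+\Lambda(\vartheta))}\|\big).$$

A step will produce a polynomial $p_j(\xi)=\prod(1-\xi/\zeta)$ of degree at most $k_j$, with all $|\zeta|\ge N_j/4$, such that

$$\|p_j(D)f_j\|\le\exp\big(z_j+C(\beta_j+\theta H_j(\theta))\big). \tag{9}$$

A jump will satisfy

$$\|f_{[j,j')}\|\le\exp\big(z_j+C(\beta_j+\mu)\big). \tag{10}$$

A step increases $u$ by $C_1(Q\beta_j+\theta H_j(\theta))$, and a jump increases it by $C_1(\beta_j+\mu)$. Here $C_1$ is a large absolute constant.

A step $i<j$ is *active at $j$* if $\|f_i\|>e^{u_i+v_j}$. We define $v_j$ as the least nonnegative number for which at most $Q$ steps are active at $j$. Indices strictly inside a jump receive the values of $u,v$ after that jump.

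Put $\sigma_j=\log_+(e^{-z_j}\|f_j\|)$ for steps and $\sigma_j=0$ otherwise. Let $\Sigma=\sum\sigma_j$, and let the subscript $\infty$ denote final values. Each level $0\le y<v_\infty$ lies in at least $Q+1$ of the intervals $[v_i,v_i+\sigma_i)$. Therefore

$$v_\infty\le\Sigma/Q. \tag{11}$$

**3. The function used in a move.** At a move $j$, let $P$ be the product of the $p_i$ over the active steps $i\le j-3$. The location of the roots gives

$$|P|\le e^{C\beta_j}\ \text{ for }|\xi|\le N_{j-2},\qquad |P|\ge e^{-C\beta_j}\ \text{ for }|\xi|\le N_j. \tag{12}$$

Let $Z_j$ be obtained from $Z$ by applying $\mathcal B_{k_i/N_i,1/Q}$ for these steps in order. The total factor is at most $(1+1/Q)^Q\le3$. We claim that

$$F=P(D)f_{[j-2,\infty)}\quad\text{satisfies}\quad\|F\|_{Z_j^c}\le e^{z_j}. \tag{13}$$

To see this, start from $f$ and go through the moves $i\le j-3$:

- At an active step, apply $p_i(D)$. By (6), this multiplies the norm outside the current set by at most $e^{CQk_i}$. Then subtract the part in shell $i$, using (9).
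- At an inactive step, subtract that part using $\|f_i\|\le e^{u_i+v_j}$.
- At a jump, subtract its shells of index below $j-2$, using (10).

Previously applied polynomials multiply each subtracted part by at most $e^{C\beta_i}$. By the choice of $C_1$, the norm outside the current set is at most $e^{u_l+v_j}$ on reaching shell $l$. This proves (13).

**4. Steps.** Apply Lemma 4(a) to $e^{-z_j}F$, with $N=N_{j-2}$, parameter $\vartheta\in\{\theta_0,\theta\}$ and $H=\lceil H_j(\vartheta)+C\beta_j\rceil$. We obtain $g_\vartheta=\chi(D)F^+$, with spectrum in the part $\Gamma_j(\vartheta)$ of $\Gamma$ lying in shells $j-2,\dots,j+\Lambda(\vartheta)-3$. Outside an enlargement of $Z$ with factor $C\vartheta^{-2}$, its norm is at most

$$\exp\big(z_j+C(\beta_j+\vartheta H_j(\vartheta))\big). \tag{14}$$

First take $\vartheta=\theta$. Apply Lemma A.2 to $g_\theta$ and the anchors in these shells. It gives a polynomial $p\ne0$ of degree at most $k_j$ and a set $J\subset\Gamma_j(\theta)$ lying in four intervals without anchors. The part of $p(D)g_\theta$ outside $J$ has at most one tenth of its norm. If these shells contain no anchors, take $p=1$ and $J=\Gamma_j(\theta)$.

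Normalize $p$ so that each root with $|\zeta|<N_j/4$ contributes $(\xi-\zeta)/N_j$ and each other root contributes $1-\xi/\zeta$. Let $p_j$ be the product of the latter factors. Enlarge the set once more, by (6) with factor two, and call the result $Z'$. Then $\|p(D)g_\theta\|_{Z'^c}$ is bounded by (14) with a larger $C$.

We impose that the part of $p(D)g_\theta$ in $J$ pass the test $(J,Z')$. By (8),

$$\|p(D)g_\theta\|\le2\|p(D)g_\theta\|_{Z'^c}+\tfrac3{10}\|p(D)g_\theta\| .$$

On shell $j$ we have $|p|\ge4^{-k_j}|p_j|$, $\chi\ge e^{-\theta H}$, and (12). This proves (9).

Next take $\vartheta=\theta_0$ and put $n_j=C\theta_0^{-2}w|\Gamma_j(\theta_0)|$. If $n_j\le n/2$, the induction hypothesis applies to $\Gamma_j(\theta_0)$ and the enlarged set, because $C\theta_0^{-2}\varepsilon\le c_0$. We impose that $g_{\theta_0}$ lie in the resulting subspace. Together with (12) and (14), this gives

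$$\sigma_j\le2t\,n_j/n+C\big(\beta_j+\theta_0H_j(\theta_0)\big). \tag{15}$$

If $n_j>n/2$, then (15) holds because $\sigma_j\le t$.

**5. Jumps.** Let $b<b'$ be consecutive marked shells with $b'>b+3$. At $j=b+3$, put

$$H'_j=\log_+\big(e^{-z_j}\|f_{[j-2,b')}\|\big),\qquad j'=b'-\big\lceil C+C(H_j'+\beta_j)/\mu\big\rceil .$$

If $j'>j$, we jump from $j$ to $j'$. All other moves are steps.

To prove (10), apply Lemma 4(b) to $e^{-z_j}F$ with $N'=N_{b'}$. It is valid for every $0<h\le1/N_{j'}$, and the spectrum of $F^+$ lies in two intervals without anchors.

For $|\xi|>N_{j'}$ and $h$ uniform in this range, $|e^{2\pi i\xi h}-1|\ge1$ with probability at least $1/2$. By Hoeffding's inequality, we can fix $h_1,\dots,h_r$ so that this inequality holds for at least $r/4$ of them, for all but $|\Gamma|e^{-r/8}$ of these frequencies.

We impose that $\hat f$ vanish at the exceptions, and that each $\Delta_{h_i}^\mu F^+$ pass the test for its enlarged set. The part of $F$ with $|\xi|>N_{j'}$ then has squared norm at most

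$$\frac4r\sum_i\|\Delta_{h_i}^\mu F^+\|^2\le C4^\mu e^{2z_j}.$$

Now (12) gives (10).

**6. Total cost.** Let $M$ be the number of moves and $X=t+z_\infty$. The increments of $u$ give $M\le\sum\beta_j\le z_\infty$. Every shell satisfies $\|f_l\|\le e^{z_{l+1}+\sigma_l}$. Telescoping, we obtain

$$\sum_jH_j(\vartheta)\le\Lambda(\vartheta)(2z_\infty+\Sigma),\qquad\sum_jH_j'\le2z_\infty+\Sigma. \tag{16}$$

Sum (15), using $\sum n_j\le C\theta_0^{-2}\Lambda(\theta_0)n$. Fix $\theta_0$ so small that the coefficient $C\theta_0\Lambda(\theta_0)$ of $\Sigma$ on the right is at most $1/2$. It follows that $\Sigma\le CX$.

The rule for jumps and (16) give $M\le C(a+X/\mu)$. Also $\sum\beta_j\le C(M+\Lambda(\theta)a)$, and there are at most $a+1$ jumps. Adding (11) to the increments of $u$ yields

$$z_\infty\le C\Big(\frac1Q+\theta\Lambda(\theta)+\frac Q\mu\Big)X+C\big(Q\Lambda(\theta)+\mu\big)a .$$

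Choose $Q,\theta,\mu$ so that the coefficient of $X$ is at most $1/10$. Then choose $\varepsilon$ as required above, and $A$ so large that the last term is at most $t/10$. We get $z_\infty\le t/4$.

Every step whose shell meets $\mathcal R$ has $p_j=1$, since the extension of $\mathcal R$ contains no anchors. By (9) and (10), the part of $f$ in $\mathcal R$ has norm at most $Me^{z_\infty}\le e^{t/2}$. This is the required contradiction.

**7. The list of conditions.** All parameters are now absolute constants. The numbers $k_j,\beta_j,H_j,H'_j$ are $O(1+n)$, so every move starts within $O(1+n)$ shells of a marked shell.

Apart from the coefficients of $P$ and $p$, each imposed condition is determined by $\mathcal R$, the indices $j,j'$, at most $Q$ active indices, the integer $H$, and an annulus from Lemma A.2. These data range over a deterministic list of size $(2+n)^{O(1)}$.

The polynomials $P$ and $pP$ have degree $O(1+n)$. For each item in the list, impose the condition with every monomial up to that degree in place of the polynomial. This defines $\mathcal W$. By linearity, every $f\in\mathcal W$ satisfies all the conditions used above.

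If $\mathsf c(n)$ denotes the resulting bound on the expected codimension, thinness gives

$$\mathsf c(n)\le(2+n)^{O(1)}\big(\mathsf c(n/2)+r\delta+|\Gamma|e^{-r/8}\big).$$

The recursion has depth $O(\log(2+n))$, which proves the proposition. ∎

### 4.3. The Region Not Controlled by the Samples

Identify $V_J$ with $\mathbb C^J$, and put $\mathbf a_x=|J|^{-1/2}(e^{-2\pi i\gamma x})_{\gamma\in J}$. Then $\|\mathbf a_x\|=1$ and $T_J(Z)=|J|\int_Z\mathbf a_x\mathbf a_x^*\,dx$.

**Lemma 6.** *Let $L$ be sufficiently large and $w\ge1/K$. Let $Z,Z'$ be random sets with translation-invariant laws and expected measures at most $e^{-0.99L}$. Suppose that $Z$, conditioned on any event of probability at least $e^{-2L}$, can be coupled with $Z'$ so that $|Z\setminus Z'|\le w$ with probability at least $1/4$. Then $Z$ is $(w,Ke^{-1.15L})$-thin.*

*Proof.* Fix $J$ and $\mathcal O$ with $\kappa w|J|\le c_0$, so that $|J|\le K$. Let $\Pi_B$ be the spectral projection of $T_J(\mathcal OB)$ above $1/4$. Since $\operatorname{tr}\Pi_Z\le4\operatorname{tr}\Pi_ZT_J(\mathcal OZ)$, translation invariance gives

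$$\mathbb E\,\mathfrak d(J,\mathcal OZ)\le4K\big(\eta\kappa e^{-0.99L}+\mathbb P(\|\Pi_Z\mathbf a_0\|^2>\eta)\big).$$

If $\kappa>e^{L/4}$, take $\eta=1$. Otherwise let $j$ be the largest integer with $16^j\le e^{L/5}$, and take $\eta=4\cdot16^{-j}$. It suffices to show that the last probability is below $e^{-2L}$.

For a fixed set $B'$, let $\mathcal X(B')$ consist of the points $x$ such that $\|\Pi_B\mathbf a_x\|^2>\eta$ for some $B$ with $|B\setminus B'|\le w$. We claim that

$$|\mathcal X(B')|\le2\cdot16^j\sqrt{2\kappa|B'|}. \tag{17}$$

Choose a maximal set $B_1\supset B'$, modulo null sets, with $|\mathcal OB_1|\ge2\kappa|B_1\setminus B'|$. It exists because the condition is preserved by increasing unions. Then $|B_1|\le2|B'|$. Maximality shows that $F=\mathcal OB\setminus\mathcal OB_1$ has measure at most $2\kappa w$ for every $B$ as above. Hence $|J||F|\le1/16$.

Write $T=T_J(\mathcal OB)$, $T_F=T_J(F)$ and $T_1=T_J(\mathcal OB_1)$. Then $0\preceq T-T_F\preceq T_1$ and $\|T_F\|\le1/16$. The map

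$$\Phi(Y)=|J|\int\mathbf a_y\mathbf a_y^*\,(\mathbf a_y^*Y\mathbf a_y)\,dy$$

is positive and preserves the trace. By Cauchy–Schwarz, $T_FYT_F\preceq\Phi(Y)/16$ for $Y\succeq0$. Expanding $T^j=T_F^j+\sum_{i<j}T^{j-1-i}(T-T_F)T_F^i$, we get

$$\|\Pi_B\mathbf a_x\|\le4^j\|T^j\mathbf a_x\|\le4^{-j}+4^j\,\Xi(x),\qquad\Xi(x)=\sum_{i\ge0}4^{-i}\big(\mathbf a_x^*\Phi^i(T_1)\mathbf a_x\big)^{1/2}.$$

The function $\Xi$ does not depend on $B$, and $\int\Xi\le2|\mathcal OB_1|^{1/2}$. Markov's inequality proves (17).

Thus $\mathbb P(0\in\mathcal X(Z'))=\mathbb E|\mathcal X(Z')|<1/4$. If the event $\|\Pi_Z\mathbf a_0\|^2>\eta$ had probability at least $e^{-2L}$, the assumed coupling would contradict this. ∎

From now on $J=\Gamma$. Put

$$\mathbf S_m=\sum_{i\le m}\mathbf a_{x_i}\mathbf a_{x_i}^*=\frac mK\mathbf G,\qquad \mathbf R_\lambda=(\mathbf S_m+\lambda)^{-1},\qquad W_\lambda(x)=\mathbf a_x^*\mathbf R_\lambda\mathbf a_x .$$

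Adding a sample at $x$ increases $\log\det(\mathbf S_m+\lambda)$ by $\log(1+W_\lambda(x))$. It replaces $\mathbf R=\mathbf R_\lambda$ by $\mathbf R'=\mathbf R-\mathbf R\mathbf a_x\mathbf a_x^*\mathbf R/(1+W_\lambda(x))$. Jensen's inequality in an eigenbasis of $\mathbf R'$ gives $\operatorname{tr}\mathbf R'^{\,i}\le\operatorname{tr}\mathbf R'\mathbf R^{i-1}$. Hence

$$\operatorname{tr}\mathbf R^i-\operatorname{tr}\mathbf R'^{\,i}\ge\frac{\mathbf a_x^*\mathbf R^{i+1}\mathbf a_x}{1+W_\lambda(x)},\qquad i=1,2,\dots \tag{18}$$

Let $\mathsf N(m,t)$ be the expected fraction of eigenvalues of $\mathbf S_m$ that are at most $e^{-t}$. It is nonincreasing in both variables.

**Proposition 7.** *There are absolute constants $L_0,C_2$ with the following property. Let $L\ge L_0$, $1\le\rho\le3L$, $1/L\le\tau\le1$, $m\le\rho K$ and $C_2\rho L/\tau^2\le t\le K$. If $\mathsf N(m,t)\le e^{-L}$, then*

$$\mathsf N(m+5\lceil\tau K\rceil,\,1.004\,t)\le e^{-1.1L}.$$

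*Proof.* Put $q=\lceil\tau K\rceil$, $b=t/1000$ and $\lambda_i=e^{-t-ib}$. Write $W=W_{\lambda_4}$.

**1. Two sets.** The quantity $\log\det(\mathbf S_m+\lambda_1)-\log\det(\mathbf S_m+\lambda_4)$ is nonnegative and has expectation at most $CbKe^{-L}$. A new sample at $x$ decreases it by

$$\log\frac{1+W(x)}{1+W_{\lambda_1}(x)}\ge0.$$

This decrease is at least $b-1$ if $1+W(x)>1/\lambda_2$. Let $Z'=\{1+W>1/\lambda_2\}$, computed from $m+q$ samples. Summing over $q$ additions and using the monotonicity of $W$, we get $\mathbb E|Z'|\le Ce^{-L}/\tau\le e^{-0.99L}$.

Similarly, $\mathbb E\operatorname{tr}\lambda_4\mathbf R_{\lambda_4}\le2Ke^{-L}$ at size $m$. Choose $m'\in[m+4q,m+5q)$ at which its expected decrease is at most $2e^{-L}/\tau$. At size $m'$, let $Z=\{1+W>1/\lambda_3\}$, and let $U$ be the span of the eigenvectors with eigenvalues at most $\lambda_4$. Then $\mathbb E|Z|\le\mathbb E|Z'|$.

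By (18) with $i=1$, the expected trace of $T_\Gamma(Z^c)$ on $U$ is at most $8Ke^{-L-b}/\tau$. Consequently,

$$\|f\|_{Z^c}\le e^{-b/4}\|f\| \tag{19}$$

on a subspace of $U$ with expected codimension at most $8Ke^{-L-b/2}/\tau$ in $U$.

**2. The coupling.** Condition the $m'$ samples on an event of probability at least $e^{-2L}$. Let $g_i$ be the conditional density of $x_i$ given its predecessors, and put $\varphi(y)=y\log y-y+1$. The chain rule for entropy gives $\sum_i\mathbb E\int\varphi(g_i)\le2L$. Since $\varphi(y)\ge(1-y)^2/2$ for $y\le1$,

$$(1-\vartheta-y)_+\le\varphi(y)/(2\vartheta),\qquad\vartheta>0. \tag{20}$$

Take $\vartheta=q/(m+3q)$. For $i\le m+3q$, generate together with $x_i$ a point $x_i'$ which, given the past, is absent with probability $\vartheta$ and uniform otherwise. Use the maximal coupling, and let $\mathcal D$ be the set of present points $x_i'\ne x_i$. By (20),

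$$\mathbb E\,\#\mathcal D\le L/\vartheta\le4\rho L/\tau.$$

The $x_i'$ are independent, and with probability at least $1/2$ at least $m+q$ of them are present. Compute $Z'$ from the first $m+q$ present points, adding independent uniform points if necessary. It then has its original law.

For $m+3q\le i<m+4q$, let $W^{(i)}$ be computed from $x_1,\dots,x_i$, and $\widetilde W^{(i)}$ from these points together with $\mathcal D$. Put

$$F_i=\{1+W^{(i)}>e^b(1+\widetilde W^{(i)})\}.$$

The two corresponding log-determinants, both regularized by $\lambda_4$, differ by a number in $[0,2t\,\#\mathcal D]$. This difference never increases with $i$, and it drops by at least $b$ when $x_{i+1}\in F_i$. The latter therefore happens at most $2000\,\#\mathcal D$ times.

By (20) with $\vartheta=1/2$, we have $|F_i|\le2\int_{F_i}g_{i+1}+2\int\varphi(g_{i+1})$. Hence some $i$ satisfies $\mathbb E|F_i|\le n/(4K)$, where $n=C\rho L/\tau^2$. When at least $m+q$ points are present, monotonicity gives $Z\subset Z'\cup F_i$. Thus $|Z\setminus Z'|\le n/K$ with probability at least $1/4$.

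**3. Conclusion.** By Lemma 6, $Z$ is $(n/K,Ke^{-1.15L})$-thin. For large $C_2$ we have $n/K\le c_0$ and $b/4>An+1$. Apply Proposition 5 with $r=\lceil16L\rceil$. Its subspace meets the subspace (19) only at zero. Since $n\le CL^4$,

$$\mathbb E\dim U\le Ke^{C\log^2L-1.15L}+8Ke^{-L-b/2}/\tau\le Ke^{-1.1L}$$

for large $L_0$. ∎

### 4.4. Small Eigenvalues

We first show that, for some $m_1\le CK$,

$$\mathsf N(m_1,t)\le Ce^{-ct}\qquad\text{for all }t\ge0. \tag{21}$$

The Golden–Thompson inequality, applied as in [16], gives

$$\mathbb E\operatorname{tr}e^{-\mathbf S_m}\le Ke^{-(1-1/e)m/K}. \tag{22}$$

Hence $\mathsf N(\lceil2L_0K\rceil,0)\le e^{-L_0}$.

Let $t\le K$ be large, and let $c_1$ be a small absolute constant. Put $L_j=1.1^jL_0$, and let $I$ be the last index with $L_I\le c_1t$. Apply Proposition 7 for $j=0,\dots,I-1$, with

$$\rho=3L_0,\qquad t_j=1.004^{\,j-I}t,\qquad\tau_j=\min(j+1,I-j)^{-2}.$$

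For large $L_0$ we have $\tau_j\ge1/L_j$. The sample size stays below $3L_0K$, because $\sum\tau_j\le4$ and $I\le11K$. Also

$$\frac{L_j}{\tau_j^2t_j}\le c_1(I-j)^4\Big(\frac{1.004}{1.1}\Big)^{I-j}\le\frac1{C_2\rho}.$$

This proves (21) for $t\le K$. By monotonicity, it extends to $t\le C_3K$ for any fixed $C_3$.

For $t>C_3K$, use only $3K$ samples. If $\mathbf S_{3K}$ has an eigenvalue at most $e^{-t}$, there are $\gamma\in\Gamma$ and $f\in V_\Gamma$ with $\hat f(\gamma)=1$ and $|f(x_i)|\le\eta=Ke^{-t/2}$ for all $i$. By Helly's theorem, the unique such $f$ of least norm is determined by $\gamma$ and at most $2K$ of the samples. The other samples lie in $\{|f|\le\eta\}$, which has measure at most $Ce^{-t/(2K)}$ by (2). The probability is therefore at most

$$K2^{3K}\big(Ce^{-t/(2K)}\big)^K\le e^{-t/4}$$

for large $C_3$. This completes (21). In particular, $\mathbf S_{m_1}$ is almost surely invertible.

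It remains to increase the exponent. Taking $c<1$ in (21) gives $\mathbb E\log\det(\mathbf I+\lambda\mathbf S_{m_1}^{-1})\le CK\lambda^c$ for $\lambda\le1$. A new sample never increases this log-determinant, and it decreases it by at least $\log2$ if $W_0(x)>4/\lambda$. At size $m_1+K$ we thus have $\mathbb P(W_0(x)>4/\lambda)\le C\lambda^c$. By translation invariance, this holds for every $x$.

The function $W_0$ of a union of samples is at most that of each part. With $p$ independent groups of $m_1+K$ samples, therefore,

$$\pi:=\mathbb P\big(W_0(x)>\lambda^{-1/2}\big)\le(C\lambda^c)^p .$$

Put $\mathsf M_i(m)=K^{-1}\mathbb E\operatorname{tr}(\lambda\mathbf R_\lambda)^i\le1$. For $m\ge p(m_1+K)$, summing (18) over $K$ additions gives

$$\mathsf M_{i+1}(m+K)\le\pi+2\sqrt\lambda\,\mathsf M_i(m).$$

For $\lambda\le1/16$, we obtain $\mathsf M_{p+1}(p(m_1+2K))\le2\pi+(2\sqrt\lambda)^p$. The expected fraction of eigenvalues below $\lambda$ is at most $2^{p+1}$ times this number. Taking $p=\lfloor m/(m_1+2K)\rfloor$ proves (4) for $d=1$, since (4) is trivial when $C\lambda\ge1$.

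For $d>1$ and a large integer $B$, the map $\gamma\mapsto\sum_i\gamma_iB^{i-1}$ is injective on $\Gamma$. For uniform $x\in\mathbb T$, the point $(x,Bx,\dots,B^{d-1}x)$ converges in law to a uniform point of $\mathbb T^d$ as $B\to\infty$. The number of eigenvalues strictly below a threshold is lower semicontinuous, so (4) passes to the limit. Theorem 2 is proved. ∎

### 4.5. Nonsparse Signal Reconstruction

Put $\rho=m/K\ge C$ and $\mathbf H=\mathbf G^{-2}-\mathbf I$. We claim that, in the Frobenius norm,

$$\mathbb E\|\mathbf H\|_F^2\le CK/\rho. \tag{23}$$

Eigenvalues of $\mathbf G$ above $1/2$ contribute at most $C\,\mathbb E\|\mathbf G-\mathbf I\|_F^2\le CK/\rho$. By (22), those in $[c/\rho,1/2]$ contribute at most $CK\rho^4e^{-\rho/8}$. By (4), summed over dyadic intervals, the remaining ones contribute at most $CK\rho^4e^{-c\rho}$. This proves (23).

Since $|y^{-1}-1|\le|y^{-2}-1|$ for $y>0$, it follows that $|\mathbb E\operatorname{tr}\mathbf G^{-1}-K|\le CK/\sqrt\rho$. The noise contributes $(\sigma^2/m)\,\mathbb E\operatorname{tr}\mathbf G^{-1}$ to the error, which accounts for the terms with $\sigma^2$ in (3).

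For $\xi\notin\Gamma$, define

$$\mathbf v_\xi=\frac1m\sum_{j\le m}\big(e^{2\pi i(\xi-\gamma)\cdot x_j}\big)_{\gamma\in\Gamma},\qquad\mathbf V=\sum_{\xi\notin\Gamma}|\hat s(\xi)|^2\mathbf v_\xi\mathbf v_\xi^* .$$

Without noise, $\mathbf C_R-\mathbf C_K=\sum_\xi\hat s(\xi)\mathbf G^{-1}\mathbf v_\xi$. A common translation of the samples preserves their law, and averaging over it removes the cross terms by Parseval's identity. Since $\mathbb E\|\mathbf v_\xi\|^2=K/m$,

$$\mathbb E\|\mathbf C_K-\mathbf C_R\|_2^2=\mathbb E\operatorname{tr}\mathbf G^{-2}\mathbf V=\frac Km\mathcal E+\mathbb E\operatorname{tr}\mathbf H\mathbf V .$$

The summands defining $\mathbf v_\xi$ are independent and centered, with identity covariance and squared norm $K$. Separating equal and distinct sample indices gives

$$\mathbb E|\mathbf v_\xi^*\mathbf v_{\xi'}|^2\le C\big(K+K^21_{\xi=\xi'}\big)/m^2 .$$

Thus $\mathbb E\|\mathbf V\|_F^2\le CK(\mathcal E^2+\mathcal E'^2)/m^2$. Cauchy–Schwarz and (23) give $|\mathbb E\operatorname{tr}\mathbf H\mathbf V|\le C\rho^{-3/2}(\mathcal E+\mathcal E')$. Theorem 1 follows. ∎

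## 5. Examples

*Example 1.* Let $\Gamma$ carry the $K$ largest coefficients, as in [1], and let $\sigma=0$. Write $\mathcal E_k$ for the energy outside the $k$ largest coefficients. Every unreconstructed coefficient satisfies $|\hat s(\xi)|^2\le2\mathcal E_{\lfloor K/2\rfloor}/K$, so $\mathcal E'\le\sqrt2\,\mathcal E_{\lfloor K/2\rfloor}$. For $m\ge CK$,

$$\mathbb E\|\mathbf C_K-\mathbf C_R\|_2^2=\frac Km\,\mathcal E_K+O\Big(\big(K/m\big)^{3/2}\mathcal E_{\lfloor K/2\rfloor}\Big).$$

If $\mathcal E_{\lfloor K/2\rfloor}/\mathcal E_K$ is bounded, as for power-law spectra, the leading term is asymptotically exact whenever $m/K\to\infty$, however slowly.

*Example 2.* Take any $K$ normalized cosines $\cos(\pi px)\cos(\pi qy)$ on $[0,1]^2$, the continuous form of the 2D-DCT basis. Their even extensions lie in a Fourier space of dimension at most $4K$. After each sample position is reflected at random, the cosine Gram matrix is a compression of the corresponding $\mathbf G$. By interlacing, $m\ge CK$ uniform samples give the cosine fit an expected noise error of at most $C\sigma^2K/m$. For a nonsparse image, (3) applies to the Fourier fit of its even extension.

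*Example 3.* Restrict the positions to a one-dimensional grid of $N$ pixels, with $K$ dividing $N$. Let $\Gamma$ consist of the $K$ multiples of $N/K$ in $[0,N)$. On the grid, $V_\Gamma$ is the space of all sequences of period $K$. Uniqueness requires a sample in every residue class, and hence about $K\log K$ independent samples [17]. The same $\Gamma$ needs only $CK$ samples at continuous positions.

## 6. Conclusions

For any prescribed set of $K$ frequencies, in any dimension, $CK$ independent uniform samples in the continuous domain make least squares stable in the mean. The relation between the reconstruction error and the unreconstructed energy then holds with the remainder in (3). The order of the sample size is optimal, since $K$ samples are needed for uniqueness. The best constant, the case of pixel grids of prime size, and frequencies selected from the same samples are not settled here.

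## Appendix: Annuli and Localizing Polynomials

An *annulus* is a set $\{r_1\le|\xi-\xi_0|\le r_2\}\subset\mathbb R$ with $0\le r_1\le r_2\le\infty$. Its *$\Lambda$-fold extension* is $\{r_1/\Lambda<|\xi-\xi_0|<\Lambda r_2\}$. Let $a\ge1$ half-integer anchors be given.

**Lemma A.1.** *For $\Lambda\ge2$, the complement of the anchors is covered by at most $C_\Lambda a$ annuli with noninteger centers whose $\Lambda$-fold extensions contain no anchors.*

*Proof.* Order the anchors so that each $\alpha_i$ is farthest from its predecessors. Call this distance $\delta_i$, with $\delta_1=\infty$, and put $B=10\Lambda$. Let $\xi$ be at distance $h>0$ from the anchors. Every anchor is within $h/B$ of the net $\{\alpha_i:\delta_i>h/B\}$.

Suppose that two net points lie within $Bh$ of $\xi$. The later one satisfies $|\xi-\alpha_i|\le B^2\delta_i$ and $h\ge\delta_i/(2B)$. For each $i$, all such $\xi$ are covered by $C_\Lambda$ intervals of length $\delta_i/(10B\Lambda)$ with the required property.

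Otherwise, the anchors within $h/B$ of the single nearby net point form a cluster. Its diameter is $d_1\le2h/B$, and its distance from the other anchors is $d_2\ge(B-3)h$. Clusters with $d_1<d_2$ are nested or disjoint, so there are at most $2a$ of them. For each, take the annulus centered at one of its anchors with radii $\Lambda d_1$ and $d_2/\Lambda$. It contains the corresponding points $\xi$, and its extension contains no anchors. ∎

**Lemma A.2.** *Fix the cover from Lemma A.1 with $\Lambda=2$. For every trigonometric polynomial $g$ there are a polynomial $p\ne0$ of degree at most $Ca$ and an annulus of the cover such that the part of $p(D)g$ with spectrum outside its twofold extension has norm at most $\|p(D)g\|/10$.*

*Proof.* Let $\nu=\sum|\hat g(\xi)|^2\delta_\xi$, and let $k$ be a large constant multiple of $a$. If $\nu$ has at most $k$ atoms, let $p$ vanish on them.

Otherwise, let $\mathsf J$ be the compression of multiplication by $\xi$ to the polynomials of degree at most $k$ in $L^2(\nu)$. This Jacobi matrix has $k+1$ simple eigenvalues, so some annulus contains at least $17$ of them. Translate its center to zero and put

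$$\phi(\xi)=1-\frac1{\big(1+(\xi/(2r_2))^8\big)\big(1+(r_1/(2\xi))^8\big)},$$

omitting a factor if $r_1=0$ or $r_2=\infty$. Then $0\le\phi\le2^{-7}$ on the annulus, and $\phi\ge1/2$ at all atoms outside its twofold extension. Write $\phi=P_1/P_2$, where $\deg P_1\le\deg P_2\le16$ and $P_2$ has no real zeros.

The span of the $17$ eigenvectors contains a nonzero polynomial $p=P_2p_0$. Since $\deg p_0\le k-\deg P_2$, we have $P_i(\mathsf J)p_0=P_ip_0$ for $i=1,2$. Hence $\phi(\mathsf J)p=\phi p$. It follows that $\|\phi p\|_{L^2(\nu)}\le2^{-7}\|p\|_{L^2(\nu)}$, which proves the lemma. ∎
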